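\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\emp}{emp-err}

\title{Noisy Tensor Completion via a Short Walk Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Moitra showed that an $n\times n\times n$ tensor that is close to having low rank can be completed in polynomial time from about $n^{3/2}$ random entries. We give a short proof of their theorem, for all side lengths $n_1\le n_2\le n_3=n$ and with the stated constants.

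The main step is a count of closed walks in which every distinct observation costs the same factor. It needs no decoupling, no removal of entries and no matrix concentration inequality. The proof also improves the dimension term in their bound from $\sqrt{n_1}(n_2+n_3)\log^4 n$ to $O((\sqrt{n_1n_2n_3}+n)\log n)$. The algorithm is one explicit semidefinite program, and it does not need to know the rank, the incoherence or the noise level.
\end{abstract}

\section{Introduction}

In matrix completion we see a few random entries of a nearly low rank matrix and try to predict the others. If the goal is small average error, there is a brief explanation of why this is possible. Srebro and Shraibman \cite{SS} observed that the bounded rank one $n\times n$ matrices lie in a tractable convex set whose Rademacher complexity on $m$ samples is $O(\sqrt{n/m})$. Once $m\gg n$, any matrix in that set that fits the observations also fits most of the unobserved entries.

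Third-order tensors are harder. Treating an $n\times n\times n$ tensor as one long matrix, or as $n$ separate ones, costs about $n^2$ observations. Barak and Moitra \cite{BM} brought this down to about $n^{3/2}$ by importing ideas from the refutation of random formulas. Their theorem allows correlated factors, rank larger than $n$, and noise that is not random. Later algorithms are faster or recover the tensor more accurately, but they assume more about the factors or the noise \cite{PS,MS,XYZ,CLPC,KP}. Can the general theorem be explained almost as briefly as the matrix case? Here we give such a proof.

\subsection{Our Results}

Throughout, $n_1\le n_2\le n_3=n$ and $N=n_1n_2n_3$. Logarithms are natural and $\epsilon\in(0,1)$. The unknown $n_1\times n_2\times n_3$ tensor is
\begin{equation}\label{eq:tensor}
T=L+\Delta,\qquad L=\sum_{p=1}^r\sigma_p\,a_p\otimes b_p\otimes c_p ,
\end{equation}
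where all entries of the factors $a_p,b_p,c_p$ are at most $C$ in absolute value. This is the only part of the $C$-incoherence assumption of \cite{BM} that we need. We observe $T$ on a uniformly random set $\Omega$ of $m$ distinct locations. Write $\avg$ for the average entry of a tensor, $\avg_\Omega$ for the average over $\Omega$, and $|\cdot|$ for the entry-wise absolute value. Set
\[
r^*=\sum_p|\sigma_p|,\qquad \delta=\avg|\Delta|,\qquad \err(X)=\avg|X-T|,\qquad \emp(X)=\avg_\Omega|X-T|.
\]

\begin{theorem}[Main theorem of \cite{BM}]\label{thm:main}
Suppose that $\max|\Delta_{ijk}|\le\delta\sqrt{m/\log(2/\epsilon)}$. There is a polynomial time algorithm whose output $X$ satisfies, with probability at least $1-\epsilon$,
\[
\err(X)\le 4C^3r^*\sqrt{\frac{\sqrt{n_1}\,(n_2+n_3)\log^4 n+\log(2/\epsilon)}{m}}+2\delta .
\]
\end{theorem}

We derive this from a sharper statement. For $n\ge2$, let
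\[
D=\max(\sqrt N,n),\qquad \ell=2\lceil\log n\rceil,\qquad
\lambda=2\sqrt{\frac{32\,\ell D+\log(2/\epsilon)}{m}} .
\]
The algorithm solves
\begin{equation}\label{eq:program}
\min_X\ \emp(X)+\lambda\|X\|_\cK ,
\end{equation}
where $\|\cdot\|_\cK$ is the semidefinite norm of Definition~\ref{def:norm}.

\begin{theorem}\label{thm:sharp}
Suppose that $n\ge2$, $m\ge\ell D$ and $\max|\Delta_{ijk}|\le\ell D\delta$. Let $\tau\ge0$. With probability at least $1-\epsilon$, every $X$ whose value in \eqref{eq:program} is within $\tau$ of the minimum satisfies
\[
\err(X)\le 2\lambda C^3r^*+(1+\lambda)\delta+\tau .
\]
\end{theorem}

For a cubical tensor, the first term tends to zero once $m\gg(C^3r^*)^2(n^{3/2}\log n+\log(2/\epsilon))$. Apart from the dimensions and the observations, the only input to \eqref{eq:program} is $\epsilon$. The program in \cite{BM} instead takes $C$ and $\delta$.

\subsection{Our approach}

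We keep the plan of Barak and Moitra. The error is controlled by the Rademacher complexity of a convex relaxation. This in turn is controlled by the spectral norm of the matrix
\begin{equation}\label{eq:A}
A_{jk,\,j'k'}=\sum_i Z_{ijk'}Z_{ij'k},
\end{equation}
where $Z$ has $m$ random signs in random locations. The crossed indexing comes from the refutation algorithm of Coja-Oghlan, Goerdt and Lanka \cite{CGL}.

The difficulty is to bound $\|A\|$, since the entries of $A$ are dependent. In \cite{BM} the diagonal is split off and handled by a separate sum-of-squares argument. The remainder is written as a sum of $O(\log n)$ randomly decoupled matrices. The walks in each of these are counted by an encoding with five parameters, and the resulting sum is estimated in two ranges of $m$.

We replace all of this by one observation about $A$ itself. A step of a walk in $\Tr A^\ell$ uses two observations. According to whether zero, one or two of them are new, the step can be taken in at most $1$, $n$ or $N$ ways. These numbers are at most $D^0$, $D^1$ and $D^2$. So the only parameter to track is the total number of distinct observations. A diagonal step uses one observation twice and obeys the same rule.

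Two smaller changes shorten the rest. We write down only the three constraints that the analysis uses, so pseudo-expectations are not needed. We also use the norm as a penalty, so we never have to estimate the amount of noise in the sample.

\subsection{Comparison with Other Proofs}

Allen, O'Donnell and Witmer \cite{AOW} extended the trace argument to every arity, with polylogarithmic losses. Another route to bounds on $\|A\|$ is matrix concentration. Hopkins, Shi and Steurer \cite{HSS} use it for Gaussian tensors, and Bandeira, Lucca, Nizi\'c-Nikolac and van Handel \cite{BLNH} give general inequalities based on decoupling and iterated matrix inequalities. That route rests on a noncommutative concentration theorem, and for sparse $Z$ it also needs estimates for unusually heavy slices or fibers. The count here needs neither.

Hsieh, Kothari and Mohanty \cite{HKM} refute even semirandom formulas with the loss of one logarithm. Their walk count is the closest to ours that we know, since it also sorts steps by their new and old clauses. At odd arity it comes after a hypergraph decomposition, an edge deletion process and a reweighting. For random formulas the last logarithm was removed by d'Orsi and Trevisan \cite{dT} using non-backtracking matrices, and by Schmidhuber and Hastings \cite{SH} using normalized Kikuchi matrices (see also \cite{ZRL}). These longer arguments prove refutation results that ours does not.

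Our other ingredients are known. Sorting the steps of a walk into new and old is classical \cite{FK}. Our norm is a max-norm \cite{SS} variant of the degree four relaxations in \cite{PS,KP}, and its symmetry constraint is invariance under the partial transpose \cite{Per}. That a penalized absolute loss can be tuned without knowing the noise is familiar from quantile regression \cite{BC}.

\subsection*{Organization}

Section~\ref{sec:rad} collects the textbook facts we use about Rademacher complexity. Section~\ref{sec:norm} defines the norm and relates it to $A$. Section~\ref{sec:spectral} counts the walks and proves both theorems.

\section{Noisy Tensor Completion and Rademacher Complexity}\label{sec:rad}

It is easiest to compute with independent samples, so we define the complexity in that model.

\begin{definition}\label{def:Z}
Let $\omega_1,\dots,\omega_m$ be uniform locations in $[n_1]\times[n_2]\times[n_3]$ and let $\xi_1,\dots,\xi_m$ be uniform signs, all independent. Let $Z$ be the tensor with entries $Z_w=\sum_t\xi_t\mathbf 1[\omega_t=w]$. The \emph{Rademacher complexity} of a nonempty bounded set $\cF$ of tensors is
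\[
R^m(\cF)=\frac1m\E\sup_{F\in\cF}\langle Z,F\rangle .
\]
\end{definition}

Since $Z$ and $-Z$ have the same law, the set of differences $\cF-\cG$ has complexity $R^m(\cF)+R^m(\cG)$. We quote three standard facts. In them, $G'=\sup_{F\in\cF}(\avg F-\frac1m\sum_tF_{\omega_t})$.
\begin{itemize}
\item \emph{Contraction} \cite[Lemma 26.9]{SB}: the set $|\cF|=\{|F|:F\in\cF\}$ has $R^m(|\cF|)\le R^m(\cF)$.
\item \emph{Symmetrization} \cite[Lemma 26.2]{SB}: $\E G'\le2R^m(\cF)$.
\item \emph{Bounded differences} \cite[Theorem 6.2 and its proof]{BLM}: if a function $g$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\E e^{\theta(g-\E g)}\le e^{\theta^2mc^2/8}$ for $\theta\ge0$.
\end{itemize}
Hoeffding's comparison argument \cite{Hoe} carries the usual generalization bound over to sampling without replacement.

\begin{lemma}\label{lem:gen}
Let $u>0$ and suppose that the tensors in $\cF$ have entries in $[-1,1]$. With probability at least $1-e^{-u}$,
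\[
G:=\sup_{F\in\cF}\,(\avg F-\avg_\Omega F)\le2R^m(\cF)+\sqrt{2u/m}.
\]
\end{lemma}

\begin{proof}
Generate $\Omega$ by adding uniformly random unused locations to $\{\omega_1,\dots,\omega_m\}$ until it has $m$ elements. By symmetry $\Omega$ is uniform, and given $\Omega$ each $\omega_t$ is uniform on $\Omega$. Hence $G\le\E[G'\mid\Omega]$. Changing one $\omega_t$ changes $G'$ by at most $2/m$. So Jensen's inequality and the last two facts give
\[
\E e^{\theta G}\le\E e^{\theta G'}\le\exp\big(2\theta R^m(\cF)+\theta^2/(2m)\big)\qquad(\theta\ge0).
\]
Apply Markov's inequality with $\theta=\sqrt{2mu}$.
\end{proof}

\section{Using a Symmetry to Bound the Rademacher Complexity}\label{sec:norm}

\subsection{The Norm}

Write $x_i=(X_{ijk})_{jk}\in\R^{n_2n_3}$ for the $i$th slice of $X$ viewed as a vector, and define $z_i$ from $Z$ in the same way. The matrix $M$ below stands in for $(b\otimes c)(b\otimes c)^T$, whose entry $b_jc_kb_{j'}c_{k'}$ does not change when $k$ and $k'$ are exchanged.

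\begin{definition}\label{def:norm}
Let $\|X\|_\cK$ be the least $\rho$ for which some symmetric matrix $M$, with rows and columns indexed by $[n_2]\times[n_3]$, satisfies the following for all indices:
\[
\text{(a)}\ \begin{pmatrix}\rho&x_i^T\\x_i&M\end{pmatrix}\succeq0,\qquad
\text{(b)}\ M_{jk,\,jk}\le\rho,\qquad
\text{(c)}\ M_{jk,\,j'k'}=M_{jk',\,j'k}.
\]
Let $\cK=\{X:\|X\|_\cK\le1\}$.
\end{definition}

\begin{lemma}\label{lem:norm}
This defines a norm, with $\max|X_{ijk}|\le\|X\|_\cK$ and $\|L\|_\cK\le C^3r^*$.
\end{lemma}

\begin{proof}
If $a,b,c$ have entries in $[-1,1]$, then $X=a\otimes b\otimes c$ is feasible with $\rho=1$ and $M=(b\otimes c)(b\otimes c)^T$. Indeed, the matrix in (a) is the outer product of $(a_i,b\otimes c)$ with itself, plus $1-a_i^2$ in the corner. These tensors span the space, and the feasible triples $(\rho,X,M)$ form a closed convex cone preserved by $X\mapsto-X$. So $\|\cdot\|_\cK$ is finite, homogeneous and subadditive, and $\|L\|_\cK\le C^3r^*$. By (b) and the $2\times2$ minors in (a), all entries of $X$ and $M$ are at most $\rho$ in absolute value. This gives the entry-wise bound, and shows that the least $\rho$ is attained.
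\end{proof}

\subsection{Cauchy--Schwarz in $\cK$}

Note that the matrix $A$ in \eqref{eq:A} is symmetric.

\begin{lemma}\label{lem:cs}
Every $X\in\cK$ satisfies $\langle Z,X\rangle^2\le N\|A\|$.
\end{lemma}

\begin{proof}
Take $M$ as in Definition~\ref{def:norm} with $\rho\le1$. By (a), $M\succeq0$ and $\langle z_i,x_i\rangle^2\le z_i^TMz_i$. Using Cauchy--Schwarz, then (c), then (b), we get
\[
\langle Z,X\rangle^2\le n_1\sum_i\langle z_i,x_i\rangle^2
\le n_1\sum_{i,j,k,j',k'}Z_{ijk'}Z_{ij'k}M_{jk',\,j'k}
=n_1\langle A,M\rangle\le n_1\|A\|\Tr M\le N\|A\|.\qedhere
\]
\end{proof}

\section{Spectral Bounds}\label{sec:spectral}

A \emph{walk} consists of a starting pair $(j_0,k_0)$ and steps $(i_h,j_h,k_h)$ for $h=1,\dots,\ell$, with $(j_\ell,k_\ell)=(j_0,k_0)$. Step $h$ uses the two locations
\[
w_{2h-1}=(i_h,j_{h-1},k_h)\qquad\text{and}\qquad w_{2h}=(i_h,j_h,k_{h-1}).
\]
With this notation,
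\begin{equation}\label{eq:trace}
\Tr A^\ell=\sum_{\text{walks}}Z_{w_1}Z_{w_2}\cdots Z_{w_{2\ell}} .
\end{equation}
Say that a walk \emph{respects} a partition of the positions $\{1,\dots,2\ell\}$ if $w_q=w_{q'}$ whenever $q$ and $q'$ lie in the same block.

\begin{claim}\label{claim:count}
A partition with $v$ blocks is respected by at most $n^2D^v$ walks.
\end{claim}

\begin{proof}
Choose the starting pair in at most $n^2$ ways, and then choose the steps in order. Say that step $h$ \emph{opens} a block if the first position of that block is $2h-1$ or $2h$.
\begin{itemize}
\item If step $h$ opens no block, then $w_{2h-1}$ and $w_{2h}$ are already known. They determine $(i_h,j_h,k_h)$.
\item Suppose that it opens one block. If one of its positions lies in an earlier block, the known location determines $i_h$ and one of $j_h,k_h$. Otherwise both positions lie in the new block, which forces $j_h=j_{h-1}$ and $k_h=k_{h-1}$. Either way one index is left, and there are at most $n\le D$ choices.
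\item If it opens two blocks, there are at most $N\le D^2$ choices.
\end{itemize}
Each block is opened exactly once, so the product of these bounds is $D^v$.
\end{proof}

\begin{theorem}\label{thm:spectral}
If $n\ge2$ and $m\ge\ell D$, then $\E\|A\|\le e^2\ell Dm/N$ and $R^m(\cK)\le e\sqrt{\ell D/m}$.
\end{theorem}

\begin{proof}
By Definition~\ref{def:Z}, each product in \eqref{eq:trace} expands as
\[
\sum_{t_1,\dots,t_{2\ell}\in[m]}\ \prod_{q=1}^{2\ell}\xi_{t_q}\mathbf 1[\omega_{t_q}=w_q].
\]
Given a term, partition the positions $q$ by the value of $t_q$, and let $v$ be the number of blocks. The term has expectation $N^{-v}$ if all blocks have even size and the walk respects the partition. Otherwise it has expectation zero. In particular, only $v\le\ell$ contributes.

There are at most $v^{2\ell}/v!\le\ell^{2\ell}/v!$ partitions with $v\le\ell$ blocks, and each arises from at most $m^v$ sequences $(t_q)$. Put $\kappa=mD/N$, so that $\kappa\ge m/D\ge\ell$. Claim~\ref{claim:count} gives
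\[
\E\Tr A^\ell\le n^2\ell^{2\ell}\sum_{v\le\ell}\frac{\kappa^v}{v!}
\le n^2\ell^{2\ell}\Big(\frac\kappa\ell\Big)^{\ell}\sum_{v\le\ell}\frac{\ell^v}{v!}
\le n^2(e\ell\kappa)^\ell .
\]
Since $\ell$ is even and $n^2\le e^\ell$, we get $\E\|A\|\le(\E\Tr A^\ell)^{1/\ell}\le e^2\ell\kappa$. Finally, Lemma~\ref{lem:cs} and Jensen's inequality give $R^m(\cK)\le\frac1m\sqrt{N\E\|A\|}\le e\sqrt{\ell D/m}$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:sharp} and Theorem~\ref{thm:main}}

We do not know the norm of the solution in advance. We therefore rescale each hypothesis, which lets one application of Lemma~\ref{lem:gen} cover all of them.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $\err(L)=\delta$, we need only consider $X\ne L$. For such $X$ let
\[
s=\frac1{\|X-L\|_\cK+\delta},\qquad
F_X=s\big(|X-T|-|\Delta|\big)=|s(X-L)-s\Delta|-|s\Delta| ,
\]
and let $\cF$ be the set of all $F_X$. Entry-wise, $|F_X|\le s|X-L|\le1$ by Lemma~\ref{lem:norm}. Moreover $\cF\subseteq|\cK-\cS|-|\cS|$, where $\cS$ is the segment from $0$ to $\Delta/\delta$. (If $\delta=0$, take $\cS=\{0\}$, which has complexity zero.) As $\E\langle Z,\Delta\rangle^2\le m\delta\max|\Delta_{ijk}|\le m\ell D\delta^2$, we have
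\[
R^m(\cS)=\frac{\E|\langle Z,\Delta\rangle|}{2m\delta}\le\frac12\sqrt{\frac{\ell D}m}.
\]
Contraction and Theorem~\ref{thm:spectral} now give $R^m(\cF)\le R^m(\cK)+2R^m(\cS)\le4\sqrt{\ell D/m}$. Apply Lemma~\ref{lem:gen} with $u=\log(2/\epsilon)$. With probability at least $1-\epsilon$, every $X\ne L$ satisfies
\[
\avg F_X-\avg_\Omega F_X\le8\sqrt{\ell D/m}+\sqrt{2u/m}\le\sqrt{(128\,\ell D+4u)/m}=\lambda .
\]
After dividing by $s$, this reads
\[
\err(X)-\delta\le\emp(X)-\emp(L)+\lambda\|X-L\|_\cK+\lambda\delta .
\]
If $X$ is within $\tau$ of the minimum in \eqref{eq:program}, then $\emp(X)-\emp(L)\le\lambda\|L\|_\cK-\lambda\|X\|_\cK+\tau$. By the triangle inequality, $\err(X)\le2\lambda\|L\|_\cK+(1+\lambda)\delta+\tau$. Lemma~\ref{lem:norm} gives $\|L\|_\cK\le C^3r^*$, which finishes the proof.
\end{proof}

It remains to compare constants and to fix the accuracy to which the program is solved.

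\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\log(2/\epsilon)\ge\log2$, $H=\sqrt{n_1}(n_2+n_3)\log^4n$ and $\mu=2\sqrt{(H+u)/m}$. We must achieve error at most $2\mu C^3r^*+2\delta$. If $\mu\ge1/2$, output $X=0$, which has error at most $C^3r^*+\delta$.

Otherwise $N\ge m>16(H+u)$. Thus $n\ge2$, and since $N\le\frac12\sqrt{n_1}(n_2+n_3)n^{3/2}$ we also have $n^{3/2}>32\log^4n$. This forces $\log n>5$, because the concave function $\log(32x^4)-3x/2$ is positive at $x=\log2$ and at $x=5$. Hence $32\ell\le64(\log n+1)\le\log^4n-1$. Together with $D\le\sqrt{n_1}\,n_3$, this gives $32\ell D\le H-1$. Consequently
\[
m\ge\ell D,\qquad \lambda<\mu<1/2,\qquad \mu-\lambda\ge\mu^2-\lambda^2\ge4/N .
\]
Also $\sqrt{m/u}\le2\sqrt N\le\ell D$, so the hypotheses of Theorem~\ref{thm:sharp} hold.

Let $B=\max_{w\in\Omega}|T_w|$, and solve \eqref{eq:program} to within $\tau=B/(2N)$. If $B=0$, then $X=0$ is optimal. Otherwise rescale to $B=1$. By Definition~\ref{def:norm}, \eqref{eq:program} is a strictly feasible semidefinite program of polynomial size, and comparison with $X=0$ lets us restrict it to $\rho\le1/\lambda$. So the ellipsoid method \cite{GLS} reaches this accuracy in polynomial time. Since $B\le C^3r^*+N\delta$, Theorem~\ref{thm:sharp} shows that with probability at least $1-\epsilon$,
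\[
\err(X)\le2\lambda C^3r^*+\frac{3\delta}2+\frac{C^3r^*}{2N}+\frac\delta2\le2\mu C^3r^*+2\delta.\qedhere
\]
\end{proof}

\end{document}
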